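# An Approximate Min–Max Theorem for Sample Compression and the Exact Rate of Direct Sums

Claude

*Autonomous unpublished manuscript*

**Abstract**

The compression number $\mathrm{CN}(\mathcal C)$ of a concept class $\mathcal C$ is the size of its smallest sample compression scheme. The classical way to bound it from below is to count compression sets. We show that a weighted form of this count is nearly exact. For every class over a domain of finite size $n$, it gives a lower bound $L$, computable by linear programming, with $\mathrm{CN}(\mathcal C)\le L+O(\log(L+2)+\log\log 4n)$. Here reconstruction may be improper, and no side information is used.

We then determine how compression behaves under direct sums. For every finite class $\mathcal C$, the direct sum of $k$ copies has compression number $k\,\mathrm R(\mathcal C)+O_{\mathcal C}(\sqrt k)$, where the rate $\mathrm R(\mathcal C)$ is given by a one-parameter family of linear programs. For instance, the power set over $n$ points has compression number $(0.227\ldots+o(1))\,n$. The compression number is additive on no finite class with at least two concepts, and order compression schemes are suboptimal on all large powers of such a class. On the other hand, $\mathrm{CN}(\mathcal C)=O(\mathrm R(\mathcal C)+\log\log 4n)$, which limits the gain from compressing many copies together.

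We do not settle the linear sample compression conjecture, but we obtain a reduction. If the conjecture holds for classes of VC-dimension $d$ with $n\le d\cdot\omega(d)$, where $\omega$ tends to infinity arbitrarily slowly, then it holds for all classes with $n\le 2^{2^d}$.

*Keywords:* learning theory, sample compression schemes, direct sums, linear programming duality

## 1. Introduction

A sample compression scheme replaces a labeled sample by a small subsample from which all labels can be recovered [1]. The linear form of the sample compression conjecture [2] asserts that $O(d)$ examples suffice for every class of VC-dimension $d$. Moran and Yehudayoff [3] proved the bound $2^{O(d)}$. Cai et al. [4] lowered it to $O(d^2\log^2 d)$, and it has since been reduced to $O(d^2)$; see the account in [5]. Superlinear lower bounds have been proved for proper schemes [5] and for stable schemes [6].

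Unrestricted schemes are hard to analyze because the retained examples need not explain the sample. The mere choice of a subsample can carry a message. Darnstädt, Kiss, Simon and Zilles [7] introduced order compression schemes as a model with little room for such coding tricks, and asked what makes general schemes stronger. They also studied direct sums, in which several classes are placed on disjoint domains. They showed that the compression number can be properly sub-additive, using the power set over $5k$ points, whose compression number they located between $k$ and $2k$. Among their open problems is to find the classes on which their compression parameters are additive.

This paper measures the power of coding tricks for all finite classes. Below, $n$ is the domain size and $\mathcal C^k$ is the direct sum of $k$ copies of $\mathcal C$.

- *Weighted counting nearly determines the compression number.* Every probability distribution on samples gives a lower bound on $\mathrm{CN}(\mathcal C)$. The best such bound $L$ is within an additive $O(\log(L+2)+\log\log 4n)$ of the truth (Theorem 7).
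- *Direct sums have an explicit rate.* We define $\mathrm R(\mathcal C)$ by linear programs that involve only one copy of $\mathcal C$, and prove $\mathrm{CN}(\mathcal C^k)=k\,\mathrm R(\mathcal C)+O_{\mathcal C}(\sqrt k)$. The result extends to restricted hypothesis classes and to sums of different classes of bounded domain size (Theorem 12). It determines the compression number of the power set up to $O(\sqrt n)$.
- *The parameters $\mathrm{CN}$ and $\mathrm{CN}'$ of [7] are additive on a finite class only if it has a single concept* (Theorem 16). This answers the additivity question of [7] for these two parameters and copies of one class. For all other finite classes, order compression has a strictly worse rate than general compression (Theorem 18).
- *The gain from direct sums is limited.* We have $\mathrm{CN}(\mathcal C)\le 20\,\mathrm{CN}(\mathcal C^k)/k+O(\log\log 4n)$ for every $k$ (Theorem 17).
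- *The linear conjecture for domains of size up to $2^{2^d}$ reduces to domains of barely superlinear size* (Theorem 19). Both statements are equivalent to one inequality about distributions on samples.

The linear conjecture itself remains open, as does the additivity of the order compression number. We also do not know whether the $\log\log$ terms are necessary. Because of them, our upper bounds do not carry over to infinite domains.

Our methods have well-known ancestors. Fractional covers approximate integral covers [8] and govern the covering number of large products [9]. These facts give direct sum theorems for nondeterministic communication complexity [10, 11], and our $\log\log$ term arises in the same way as the loss in Newman's theorem [12]. Counting the available compression sets is also central to the length-sensitive upper bounds of Lin [13]. Pálvölgyi and Tardos [14] considered direct sums for unlabeled compression.

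Two features separate sample compression from an ordinary covering problem. First, each compression set has only one hypothesis and there are no extra bits, so the loss in rounding must be paid for with examples. Second, the summands of a direct sum can trade examples against information. The natural linear program therefore has to be replaced by a family of programs, indexed by the price of an example.

## 2. Preliminaries

Throughout, $X$ is a domain of finite size $n\ge1$, and $\emptyset\ne\mathcal C\subseteq\mathcal H\subseteq\{0,1\}^X$. A *sample* is a set of labeled examples $(x,l)\in X\times\{0,1\}$. We write $\mathrm{Cons}(S,\mathcal H)$ for the set of hypotheses in $\mathcal H$ that are consistent with $S$. The sample $S$ is *realizable* if $\mathrm{Cons}(S,\mathcal C)\neq\emptyset$. The set of realizable samples, including the empty one, is denoted by $\mathcal S$. The VC-dimension of $\mathcal C$ is $\mathrm{VCD}(\mathcal C)$, and $\mathcal P_n$ is the class of all functions on $n$ points. The symbol $\log$ refers to base 2.

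### 2.1. Sample Compression

A *$(\mathcal C,\mathcal H)$-scheme of size $t$* is a pair of maps $f:\mathcal S\to\mathcal S$ and $g:\mathcal S\to\mathcal H$ such that every $S\in\mathcal S$ satisfies
$$f(S)\subseteq S,\qquad |f(S)|\le t,\qquad g(f(S))\in\mathrm{Cons}(S,\mathcal H).$$
The least possible size is $\mathrm{CN}(\mathcal C,\mathcal H)$. As in [7], we put
$$\mathrm{CN}(\mathcal C)=\mathrm{CN}(\mathcal C,\{0,1\}^X),\qquad \mathrm{CN}'(\mathcal C)=\min_{\mathcal H\supseteq\mathcal C}\mathrm{CN}(\mathcal H,\mathcal H).$$
Whenever $\mathcal H$ is omitted from the notation, it is $\{0,1\}^X$.

Given a total order $<$ on $\{0,1\}^X$, let $h_<(S)$ be the largest hypothesis consistent with $S$. Let $\beta_<(S)$ be the least size of a set $T\subseteq S$ with $h_<(T)=h_<(S)$. The *order compression number* is
$$\mathrm{OCN}(\mathcal C)=\min_<\ \max_{S\in\mathcal S}\beta_<(S).$$
This agrees with the definition in [7], since unused hypotheses can be placed at the bottom of the order.

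### 2.2. Direct Sums

Let $\mathcal C_1,\dots,\mathcal C_k$ be classes over disjoint domains $X_1,\dots,X_k$. Their *direct sum* $\mathcal C_1\uplus\dots\uplus\mathcal C_k$ consists of the functions on $\bigcup_iX_i$ whose restriction to each $X_i$ lies in $\mathcal C_i$. Its realizable samples are the unions $S_1\cup\dots\cup S_k$ in which each $S_i$ is realizable by $\mathcal C_i$.

We write $\mathcal C^k$ for the direct sum of $k$ disjoint copies of $\mathcal C$. A parameter $K$ is *additive on* $\mathcal C$ if $K(\mathcal C^k)=kK(\mathcal C)$ for all $k$. The VC-dimension is additive on every class. The parameters $\mathrm{CN}$, $\mathrm{CN}'$ and $\mathrm{OCN}$ satisfy $K(\mathcal C^k)\le kK(\mathcal C)$ [7].

## 3. Compression and Weighted Counting

We begin with a relaxation of the reconstruction function and with its dual.

**Definition 1.** *A* fractional reconstruction *for $(\mathcal C,\mathcal H)$ is a family $Q=(Q_T)_{T\in\mathcal S}$ of probability distributions on $\mathcal H$. We write $Q_T[S]$ for the probability that a hypothesis drawn from $Q_T$ is consistent with $S$. For a probability distribution $\mu$ on $\mathcal S$ and $T\in\mathcal S$, let*
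$$\lambda_\mu(T)=\max_{h\in\mathcal H}\ \mu\{S\in\mathcal S \mid T\subseteq S \text{ and } h\text{ is consistent with }S\}.$$

Thus $\lambda_\mu(T)$ is the largest mass of samples that can be compressed to $T$.

**Lemma 2.** *For all weights $w:\mathcal S\to[0,\infty)$,*
$$\max_Q\min_{S\in\mathcal S}\ \sum_{T\subseteq S}w(T)\,Q_T[S]\;=\;\min_\mu\ \sum_{T\in\mathcal S}w(T)\,\lambda_\mu(T).$$

*Proof.* The expression $\sum_S\mu(S)\sum_{T\subseteq S}w(T)Q_T[S]$ is bilinear in $(\mu,Q)$, and both variables range over polytopes. Its minimum over $\mu$ is the inner minimum on the left. Its maximum over $Q$ can be taken for each $T$ separately and equals $\sum_Tw(T)\lambda_\mu(T)$. The minimax theorem gives the claim. □

**Definition 3.** *The* counting bound $\mathrm{CB}(\mathcal C,\mathcal H)$ *is the least integer $t\geq 0$ such that $\sum_{|T|\le t}\lambda_\mu(T)\ge1$ for every distribution $\mu$ on $\mathcal S$.*

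In any scheme, the samples compressed to $T$ have mass at most $\lambda_\mu(T)$. Hence
$$\mathrm{CB}(\mathcal C,\mathcal H)\le\mathrm{CN}(\mathcal C,\mathcal H).\tag{1}$$
We abbreviate
$$G_t(Q,S)=\sum_{T\subseteq S,\ |T|\le t}Q_T[S].$$
If each set $T$ receives a random hypothesis from $Q_T$, this is the expected number of valid compression sets for $S$ of size at most $t$. By Lemma 2, the counting bound is the least $t$ for which some $Q$ satisfies $G_t(Q,S)\ge1$ for all $S\in\mathcal S$.

**Example 4.** Let $\mu$ be uniform on the labelings of a shattered set of size $d$. Then $\lambda_\mu(T)=2^{-d}$ for every sample $T$ on this set, and $\lambda_\mu(T)=0$ otherwise. A scheme of size $t$ therefore requires $\sum_{i\le t}2^i\binom di\ge2^d$. This is the count behind the bound $d/5$ of Floyd and Warmuth [2].

Our goal is to reverse (1). Independent sampling succeeds once the expected number of valid compression sets is large.

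**Lemma 5.** *Let $Q$ be a fractional reconstruction for $(\mathcal C,\mathcal H)$, and let $t\ge0$ be an integer. If $G_t(Q,S)\ge|S|\ln 4n$ for every $S\in\mathcal S$ with $|S|>t$, then $\mathrm{CN}(\mathcal C,\mathcal H)\le t$.*

*Proof.* Draw $g(T)$ from $Q_T$, independently for all $T$. Consider $S\in\mathcal S$ of size $m>t$. The probability that no $T\subseteq S$ with $|T|\le t$ receives a hypothesis consistent with $S$ is
$$\prod_{T\subseteq S,\ |T|\le t}(1-Q_T[S])\le e^{-G_t(Q,S)}\le(4n)^{-m}.$$
There are at most $(2n)^m$ samples of size $m$, and $\sum_{m=1}^n2^{-m}<1$. So some choice of $g$ provides a valid compression set for every realizable sample of size greater than $t$.

If $g(T)$ is inconsistent with $T$, then $T$ is valid for no sample, and we replace $g(T)$ by a concept consistent with $T$. Now every sample of size at most $t$ can be compressed to itself. □

To reach the threshold of Lemma 5, we retain a few superfluous examples. The reconstruction has to guess which ones they are. For long samples, the freedom in choosing them outweighs the cost of the guess. For short samples, it suffices to guess the missing labels.

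**Lemma 6.** *Let $t,a,b\ge0$ be integers with $a>b$, and put $u=t+a$. Assume that*
$$2^{a-b}\ge6u\ln 4n\qquad\text{and}\qquad 2^{u/4}\ge18u^2\ln 4n.\tag{2}$$
*Suppose that a fractional reconstruction $Q$ satisfies*
$$G_t(Q,S)\ge\Big(\frac{2|S|}{3u}\Big)^{-b}\quad\text{for all }S\in\mathcal S\text{ with }|S|\ge3u .$$
*Then $\mathrm{CN}(\mathcal C)\le u$.*

*Proof.* For $K\in\mathcal S$, define $Q'_K$ by choosing one of two modes with equal probability.

1. Delete a uniformly random set $D$ of $a$ examples from $K$, and draw from $Q_{K\setminus D}$. If $|K|<a$, return any hypothesis.
2. Draw uniformly from all functions in $\{0,1\}^X$ that are consistent with $K$.

Let $S\in\mathcal S$ have size $m>u$. By Lemma 5, it suffices to show $G_u(Q',S)\ge m\ln 4n$.

Suppose first that $m\ge3u$, and put $\gamma=2m/(3u)\ge2$. Summing over the pairs $(T,D)$ with $K=T\cup D$, we see that the first mode contributes at least
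$$\frac12\sum_{T\subseteq S,\ |T|\le t}Q_T[S]\cdot\binom{m-|T|}{a}\Big/\binom{|T|+a}{a}.$$
For $i\le t$ we have $(m-i)/(i+a)\ge(m-u)/u\ge\gamma>1$, and therefore
$$\binom{m-i}{a}\Big/\binom{i+a}{a}=\prod_{l=0}^{a-1}\frac{m-i-l}{i+a-l}\ge\gamma^a.$$
It follows that
$$G_u(Q',S)\ge\tfrac12\gamma^{a-b}\ge\tfrac14\,\gamma\,2^{a-b}=\frac{m\,2^{a-b}}{6u}\ge m\ln 4n .$$

Suppose now that $u<m<3u$, and put $j=\lceil m/3\rceil$. Then $j\le u$, and $1/3\le j/m\le1/2$ because $m\ge2$. Let $\eta$ be the binary entropy function. We use the standard estimate $\binom mj\ge2^{m\eta(j/m)}/(m+1)$ and the inequality $\eta(1/3)-2/3>1/4$. In the second mode, the subsets of size $j$ contribute
$$\frac12\binom mj2^{j-m}\ge\frac{2^{m/4}}{2(m+1)}\ge\frac{18u^2\ln 4n}{6u}\ge m\ln 4n.\qquad\square$$

**Theorem 7.** *Let $\mathcal C$ be a class over a domain of size $n$, and let $L=\mathrm{CB}(\mathcal C)$. Then*
$$L\le\mathrm{CN}(\mathcal C)\le L+O\big(\log(L+2)+\log\log 4n\big).$$
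*More generally, let $t,b\ge0$ be integers. If some $Q$ satisfies $G_t(Q,S)\ge2^{-b}$ for all $S\in\mathcal S$, then*
$$\mathrm{CN}(\mathcal C)\le t+b+O\big(\log(t+b+2)+\log\log 4n\big).\tag{3}$$
*The implied constants are absolute.*

*Proof.* Let $c$ be the least positive integer with $2^{c/4}\ge18(t+b+c)^2\ln 4n$. Then $c=O(\log(t+b+2)+\log\log 4n)$. The choice $a=b+c$ satisfies (2). The hypothesis on $Q$ in Lemma 6 holds because $2|S|/(3u)\ge2$ whenever $|S|\ge3u$. This proves (3). The first statement follows from (1) and the case $t=L$, $b=0$. □

In particular, $\mathrm{CN}(\mathcal C)$ can be approximated with this additive error by linear programs of size $2^{O(n)}$. The theorem also bounds the value of shared randomness.

**Corollary 8.** *Suppose that compression and reconstruction share a random seed, that at most $t$ examples are retained, and that every realizable sample is reconstructed correctly with probability at least $2^{-b}$. Then (3) holds.*

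*Proof.* Let $Q_T$ be the distribution of the hypothesis reconstructed from $T$. By the union bound, $G_t(Q,S)$ is at least the success probability on $S$. □

## 4. Compression of Direct Sums

A scheme for a direct sum need not spend its examples evenly. Moreover, a surplus of valid compression sets in one summand can make up for a shortage in another. We therefore replace the size limit by a price: each retained example costs a factor $z$.

**Definition 9.** *The* compression profile *of $(\mathcal C,\mathcal H)$ is the function*
$$V_{\mathcal C,\mathcal H}(z)=\max_Q\min_{S\in\mathcal S}\sum_{T\subseteq S}z^{|T|}Q_T[S]=\min_\mu\sum_{T\in\mathcal S}z^{|T|}\lambda_\mu(T),\qquad 0<z\le1 .$$*The* compression rate *is*
$$\mathrm R(\mathcal C,\mathcal H)=\sup_{0<z<1}\frac{\ln V_{\mathcal C,\mathcal H}(z)}{\ln z}.$$

The two expressions for the profile agree by Lemma 2. The profile is nondecreasing and satisfies
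$$1/|\mathcal C|\le V_{\mathcal C,\mathcal H}(z)\le1.\tag{4}$$
For the lower bound, let $Q_\emptyset$ be uniform on $\mathcal C$. For the upper bound, take $S=\emptyset$. The rate is the least $r\ge0$ such that $V_{\mathcal C,\mathcal H}(z)\ge z^r$ for all $z\in(0,1)$.

**Lemma 10.** $\mathrm R(\mathcal C,\mathcal H)\le\mathrm{CB}(\mathcal C,\mathcal H)\le\mathrm{CN}(\mathcal C,\mathcal H)\le n$.

*Proof.* If $G_t(Q,S)\ge1$, then $\sum_{T\subseteq S}z^{|T|}Q_T[S]\ge z^t$. This gives the first inequality. The second is (1). For the third, retain the whole sample. □

**Lemma 11.** *Let $\mathcal C=\mathcal C_1\uplus\mathcal C_2$ and $\mathcal H=\mathcal H_1\uplus\mathcal H_2$. Then $V_{\mathcal C,\mathcal H}=V_{\mathcal C_1,\mathcal H_1}\cdot V_{\mathcal C_2,\mathcal H_2}$. In particular, $\mathrm R(\mathcal C_1^k,\mathcal H_1^k)=k\,\mathrm R(\mathcal C_1,\mathcal H_1)$.*

*Proof.* Fix $z$. Take optimal fractional reconstructions $Q^1,Q^2$ for the summands, and put $Q_{T_1\cup T_2}=Q^1_{T_1}\times Q^2_{T_2}$. For every $S=S_1\cup S_2$, the sum over $T\subseteq S$ factors. This proves "$\ge$".

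Now take optimal distributions $\mu_1,\mu_2$ and put $\mu=\mu_1\times\mu_2$. The two components of a hypothesis in $\mathcal H$ can be chosen independently, so $\lambda_\mu(T_1\cup T_2)=\lambda_{\mu_1}(T_1)\lambda_{\mu_2}(T_2)$. The sum in the second expression for the profile factors as well. This proves "$\le$". □

For sums of many small classes, the lower bound $\mathrm R$ is attained up to a lower-order term.

**Theorem 12.** *For $i=1,\dots,k$, let $\mathcal C_i\subseteq\mathcal H_i$ be classes over disjoint domains of size at most $n$. Put $\mathcal C=\biguplus_i\mathcal C_i$ and $\mathcal H=\biguplus_i\mathcal H_i$. Then*
$$\mathrm R(\mathcal C,\mathcal H)=\sup_{0<z<1}\sum_{i=1}^k\frac{\ln V_{\mathcal C_i,\mathcal H_i}(z)}{\ln z}$$
*and*
$$\mathrm R(\mathcal C,\mathcal H)\le\mathrm{CN}(\mathcal C,\mathcal H)\le\mathrm R(\mathcal C,\mathcal H)+2n\sqrt k+O_n(\log 2k).$$
*The implied constant depends only on $n$.*

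*Proof.* By Lemmas 10 and 11, only the upper bound needs proof, and we may assume $k\ge2$. Write $r=\mathrm R(\mathcal C,\mathcal H)$ and $V_i=V_{\mathcal C_i,\mathcal H_i}$. Note that $r\le nk$.

We construct a fractional reconstruction to which Lemma 5 applies. A short initial block of summands will supply the surplus needed for rounding. On the other summands, we adjust the price until about $r$ examples are retained.

For $z\in(0,1]$, let $Q^{i,z}$ attain $V_i(z)$. Let $Q^{i,*}_T$ be uniform on $\mathrm{Cons}(T,\mathcal C_i)$. If $S_i$ is a nonempty $\mathcal C_i$-realizable sample, the terms $T=S_i$ and $T=\emptyset$ show that
$$\sum_{T\subseteq S_i}Q^{i,*}_T[S_i]\ge1+2^{-n}.\tag{5}$$
For $S_i=\emptyset$, this sum equals 1.

Put $\Lambda=\lceil k\ln k\rceil$. Define price vectors $\zeta^0,\dots,\zeta^{k\Lambda}\in(0,1]^k$ by starting from $(1,\dots,1)$ and multiplying one coordinate at a time by $e^{-1/k}$, in cyclic order. They have the following properties:

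- consecutive vectors differ in one coordinate;
- the coordinates of each vector lie in $\{z,ze^{-1/k}\}$ for some $z\le1$;
- all coordinates of the last vector are at most $1/k$.

A *plan* is a pair $(p,q)$ with $0\le p\le k$ and $0\le q\le k\Lambda$. Given $T=T_1\cup\dots\cup T_k$, the plan draws the components of a hypothesis independently. It uses $Q^{i,*}_{T_i}$ for $i\le p$ and $Q^{i,\zeta^q_i}_{T_i}$ for $i>p$. Let $Q$ be the average of all $W=(k+1)(k\Lambda+1)$ plans.

Let $a$ be the least positive integer with
$$\frac{3e^{-n}}{4W}\,(1+2^{-n})^a\ge nk\ln(4nk).\tag{6}$$
Then $a=O_n(\log 2k)$. Put
$$\theta=r+n\sqrt k+n4^n,\qquad t=\lfloor\theta+n+n\sqrt k\rfloor+na .$$

Fix a realizable sample $S=S_1\cup\dots\cup S_k$ with $|S|>t$. More than $a$ of its components are nonempty. Let $p$ be the index of the $a$-th nonempty one. Then $S_1\cup\dots\cup S_p$ contains at most $na$ examples.

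For a price vector $\zeta=\zeta^q$, draw sets $T_i\subseteq S_i$ independently for $i>p$, with probabilities
$$P_i(T_i)=\frac{\zeta_i^{|T_i|}\,Q^{i,\zeta_i}_{T_i}[S_i]}{Z_i}.$$
The normalizing constants satisfy $Z_i\ge V_i(\zeta_i)\ge2^{-n}$. Let $Y=\sum_{i>p}|T_i|$, and let $M(q)$ be its expectation. Since consecutive price vectors differ in one coordinate, $|M(q+1)-M(q)|\le n$. For the last price vector, each $T_i$ is nonempty with probability at most $2^n\zeta_i/Z_i\le4^n/k$. Hence $M(k\Lambda)\le n4^n\le\theta$.

If $M(0)\le\theta$, choose $q=0$. Otherwise choose $q$ with $M(q)>\theta\ge M(q+1)$. In both cases $M(q)\le\theta+n$. The variance of $Y$ is at most $kn^2/4$. By Chebyshev's inequality, the event
$$E=\{|Y-M(q)|\le n\sqrt k\}$$
has probability at least $3/4$. On $E$ we have $Y\le t-na$.

Let $z$ and $z'=ze^{-1/k}$ be the prices belonging to $\zeta^q$, where $z=1$ if $q=0$. On $E$ we have $z^{r-Y}\ge1$. Indeed, either $z=1$, or $M(q)>\theta$ and hence $Y>r$. Furthermore, (4) and Lemma 11 give
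$$\prod_{i>p}Z_i\ge\prod_{i>p}V_i(z')\ge\prod_{i=1}^kV_i(z')\ge(z')^r .$$
Every outcome in $E$ therefore satisfies
$$\prod_{i>p}Q^{i,\zeta_i}_{T_i}[S_i]=\prod_{i>p}P_i(T_i)\,Z_i\,\zeta_i^{-|T_i|}\ \ge\ (z')^rz^{-Y}\prod_{i>p}P_i(T_i)\ \ge\ e^{-n}\prod_{i>p}P_i(T_i).$$
The last step uses $(z')^rz^{-Y}=e^{-r/k}z^{r-Y}$ and $r\le nk$.

Now sum over the outcomes in $E$ and over all choices of $T_i\subseteq S_i$ for $i\le p$. Every resulting set has size at most $t$. By (5), the plan $(p,q)$ alone gives
$$G_t(Q,S)\ge\frac1W\,(1+2^{-n})^a\cdot\frac34e^{-n}.$$
By (6), this is at least $nk\ln(4nk)$. The domain of $\mathcal C$ has at most $nk$ points, so Lemma 5 yields $\mathrm{CN}(\mathcal C,\mathcal H)\le t$. □

**Corollary 13.** *For every pair $\mathcal C\subseteq\mathcal H$ over a domain of size $n$,*
$$k\,\mathrm R(\mathcal C,\mathcal H)\le\mathrm{CN}(\mathcal C^k,\mathcal H^k)\le k\,\mathrm R(\mathcal C,\mathcal H)+O_n(\sqrt k).$$
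*In particular, $\lim_{k\to\infty}\mathrm{CN}(\mathcal C^k)/k=\mathrm R(\mathcal C)$.*

This closes the gap for power sets left in [2, 7]. Let $\alpha=0.227\ldots$ be the solution of $\eta(\alpha)+\alpha=1$ in $(0,1/2)$.

**Corollary 14.** *Every finite class satisfies $\mathrm{CN}(\mathcal C)\ge\mathrm R(\mathcal C)\ge\alpha\,\mathrm{VCD}(\mathcal C)$. The constant is optimal, since $\mathrm{CN}(\mathcal P_n)=\alpha n+O(\sqrt n)$.*

*Proof.* The function $(1/2+z)z^{-\alpha}$ attains its minimum over $z>0$ at $z_*=\alpha/(2-2\alpha)\in(0,1)$. The minimum is $2^{\eta(\alpha)+\alpha-1}=1$. Thus $1/2+z\ge z^\alpha$, with equality at $z_*$.

Let $d=\mathrm{VCD}(\mathcal C)$. The distribution of Example 4 gives $V_{\mathcal C}(z_*)\le(1/2+z_*)^d=z_*^{\alpha d}$. Hence $\mathrm R(\mathcal C)\ge\alpha d$.

For $\mathcal P_1$, let $Q_T$ be uniform on the concepts consistent with $T$. This gives $V_{\mathcal P_1}(z)\ge\min\{1,1/2+z\}\ge z^\alpha$, so $\mathrm R(\mathcal P_1)=\alpha$. Now apply Corollary 13 to $\mathcal P_n=\mathcal P_1^n$. □

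**Example 15.** Let $\mathcal C$ consist of the subsets of size at most $d$ of a domain of size $n\ge2$. Retaining the positive examples shows $\mathrm{CN}(\mathcal C)\le d$. Let $\mu$ be uniform on the realizable labelings of the whole domain. Then $V_{\mathcal C}(z)\le(1+2z)^n/|\mathcal C|$, and the choice $z=1/n$ gives
$$\mathrm R(\mathcal C)\ge\frac{\ln|\mathcal C|-2}{\ln n}.$$
For fixed $d$, the right-hand side tends to $d$ as $n\to\infty$. So the saving per copy can be arbitrarily small.

## 5. The Amount of Sub-Additivity

### 5.1. Proper Sub-Additivity of CN and CN′

Although the saving can be small, it vanishes only in the trivial case.

**Theorem 16.** *Let $\mathcal C$ be a finite class with $N\ge2$ concepts. For every $\mathcal H\supseteq\mathcal C$,*
$$\mathrm R(\mathcal C,\mathcal H)\le\frac N{N+1}\,\mathrm{CN}(\mathcal C,\mathcal H).$$
*Consequently, neither $\mathrm{CN}$ nor $\mathrm{CN}'$ is additive on $\mathcal C$.*

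*Proof.* Let $(f,g)$ be an optimal scheme and $t$ its size. We have $t\ge1$ because $N\ge2$. Fix $z\in(0,1)$ and put $v=z^{tN/(N+1)}$. For $T\ne\emptyset$, let $Q_T$ be concentrated on $g(T)$. Let $Q_\emptyset$ return $g(\emptyset)$ with probability $v$, and a uniformly random concept otherwise.

If $f(S)=\emptyset$, then $\sum_{T\subseteq S}z^{|T|}Q_T[S]\ge v$. If $f(S)\ne\emptyset$, the sum is at least $z^t+(1-v)/N$. This is also at least $v$, because $Nz^t+1\ge(N+1)v$ by the inequality of arithmetic and geometric means. Hence $V_{\mathcal C,\mathcal H}(z)\ge v$, which proves the bound on the rate.

Corollary 13 now gives $\mathrm{CN}(\mathcal C^k)<k\,\mathrm{CN}(\mathcal C)$ for large $k$. For $\mathrm{CN}'$, choose $\mathcal H\supseteq\mathcal C$ with $\mathrm{CN}(\mathcal H,\mathcal H)=\mathrm{CN}'(\mathcal C)$ and apply the same argument to the pair $(\mathcal H,\mathcal H)$. For large $k$ we obtain
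$$\mathrm{CN}'(\mathcal C^k)\le\mathrm{CN}(\mathcal H^k,\mathcal H^k)<k\,\mathrm{CN}'(\mathcal C).\qquad\square$$

### 5.2. A Direct Sum Theorem

In the other direction, a small rate yields a small scheme for a single copy. There are now no other summands to trade with. We choose the price according to the length of the sample, and make up the shortage with superfluous examples.

**Theorem 17.** *Every class $\mathcal C$ over a domain of size $n$ satisfies*
$$\mathrm{CN}(\mathcal C)\le20\max\{16,\ \lceil\mathrm R(\mathcal C)\rceil,\ \lceil\log\ln 4n\rceil\}.$$
*In particular, $\mathrm{CN}(\mathcal C)\le20\,\mathrm{CN}(\mathcal C^k)/k+O(\log\log 4n)$ for all $k\ge1$, with an absolute implied constant.*

*Proof.* Let $s$ denote the maximum. We apply Lemma 6 with
$$t=2s,\qquad a=18s,\qquad b=16s,\qquad u=20s.$$
Since $\ln 4n\le2^s$, the conditions (2) follow from $2^s\ge120s$ and $2^{4s}\ge7200s^2$. Both hold for $s\ge16$.

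For $m\ge60s$, let $Q^{(m)}$ attain the profile at the price $(s/2m)^2$. Let $Q$ be a mixture of fractional reconstructions in which each $Q^{(m)}$ has weight at least $1/(m(m+1))$. This is possible because these weights sum to less than 1.

Fix $S\in\mathcal S$ of size $m\ge3u=60s$, and put $y=s/(2m)$ and $z=y^2$. Since $s\ge\mathrm R(\mathcal C)$,
$$\sum_{T\subseteq S}z^{|T|}Q^{(m)}_T[S]\ge z^s .$$
For $i>2s$ we have
$$\binom miz^i\le\Big(\frac{emz}{2s}\Big)^i=\Big(\frac{ey}4\Big)^i\le y^i .$$
The sets with more than $2s$ elements therefore contribute at most $\sum_{i>2s}y^i\le z^s/2$. It follows that $G_{2s}(Q^{(m)},S)\ge z^s/2$, and so
$$G_{2s}(Q,S)\ge\frac{z^s}{2m(m+1)}.$$

Put $\gamma=2m/(3u)=m/(30s)\ge2$. Then $1/y=60\gamma\le\gamma^7$, so $z^s\ge\gamma^{-14s}$. Moreover,
$$2m(m+1)\le4m^2=3600\,s^2\gamma^2\le\gamma^{12}\gamma^s\gamma^2\le\gamma^{2s}.$$
Thus $G_{2s}(Q,S)\ge\gamma^{-16s}$, and Lemma 6 gives $\mathrm{CN}(\mathcal C)\le20s$. The last statement follows from $\mathrm R(\mathcal C)\le\mathrm{CN}(\mathcal C^k)/k$. □

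### 5.3. Order Compression of Direct Sums

One aim stated in [7] was to understand when order compression schemes fail to be optimal. On large powers of a nontrivial class they always fail, by an amount linear in the number of copies.

**Theorem 18.** *For every finite class $\mathcal C$ with at least two concepts there is $\delta>0$ such that, for all $k\ge1$,*
$$\mathrm{OCN}(\mathcal C^k)\ge k\,(\mathrm R(\mathcal C)+\delta).$$
*Hence $\mathrm{OCN}(\mathcal C^k)-\mathrm{CN}(\mathcal C^k)\ge\delta k-O_{\mathcal C}(\sqrt k)$.*

*Proof.* Define
$$\rho=\max_\mu\min_<\ \mathbb E_{S\sim\mu}\,\beta_<(S).$$
Some point takes both labels in $\mathcal C$. The uniform distribution on the two corresponding one-element samples shows that $\rho\ge1/2$.

We first prove $\mathrm{OCN}(\mathcal C^k)\ge k\rho$. Fix an order $<$ on the hypotheses for $\mathcal C^k$. Draw $S_1,\dots,S_k$ independently from a distribution that attains $\rho$, and put $S=\bigcup_iS_i$. Let $T=\bigcup_iT_i$ be a smallest subset of $S$ with $h_<(T)=h_<(S)$.

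Fix $i$ and condition on $S_{-i}=\bigcup_{j\ne i}S_j$. Order the functions on the $i$-th domain by comparing their largest extensions consistent with $S_{-i}$, and call this order $\prec$. For every sample $U\subseteq S_i$, the function $h_\prec(U)$ is the $i$-th component of $h_<(U\cup S_{-i})$. From $T\subseteq T_i\cup S_{-i}\subseteq S$ we get $h_<(T_i\cup S_{-i})=h_<(S)$. Hence $h_\prec(T_i)=h_\prec(S_i)$, and so $|T_i|\ge\beta_\prec(S_i)$. The order $\prec$ does not depend on $S_i$. Therefore $\mathbb E|T_i|\ge\rho$, and summing over $i$ proves the claim.

It remains to prove $\mathrm R(\mathcal C)<\rho$. By the minimax theorem, there is a random order on $\{0,1\}^X$ with $\mathbb E\,\beta_<(S)\le\rho$ for every $S\in\mathcal S$. Let $N=|\mathcal C|$ and fix $z\in(0,1)$. For $T\ne\emptyset$, let $Q_T$ be the distribution of $h_<(T)$. Let $Q_\emptyset$ return $h_<(\emptyset)$ with probability $1-z^n$, and a uniformly random concept otherwise.

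Consider the sum $\sum_{T\subseteq S}z^{|T|}Q_T[S]$ for a nonempty $S\in\mathcal S$. The random concept contributes at least $z^n/N$. An order with $\beta_<(S)>0$ contributes at least $z^{\beta_<(S)}$. An order with $\beta_<(S)=0$ contributes at least $(1-z^n)+z^{|S|}\ge1$, through $T=\emptyset$ and $T=S$. Averaging over the order and using Jensen's inequality, we obtain
$$V_{\mathcal C}(z)\ge\min\{1,\ z^\rho+z^n/N\}.$$

Put $z_0=N^{-2/\rho}$, and choose $\delta\in(0,\rho/2]$ with $z_0^{-\delta}\le1+z_0^n/N$. For $z\le z_0$, inequality (4) gives $V_{\mathcal C}(z)\ge1/N\ge z^{\rho/2}\ge z^{\rho-\delta}$. For $z_0\le z<1$, we have $z^{\rho-\delta}\le1$ and
$$z^{\rho-\delta}\le z^\rho(1+z_0^n/N)\le z^\rho+z^n/N .$$
So $\mathrm R(\mathcal C)\le\rho-\delta$. The last statement of the theorem follows from Corollary 13. □

## 6. Consequences for the Sample Compression Conjecture

Passing to a power of a class preserves both $\mathrm R/\mathrm{VCD}$ and $n/\mathrm{VCD}$. Together with Theorem 17, this lets us move between very different domain sizes.

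**Theorem 19.** *Consider finite classes $\mathcal C$ of VC-dimension $d\ge1$ over domains of size $n$. The following statements are equivalent, where each asserts the existence of some absolute constant $c$.*

1. *For every $\mathcal C$, every distribution $\mu$ on its realizable samples, and every $z\in(0,1)$,*
$$\sum_Tz^{|T|}\lambda_\mu(T)\ge z^{cd}.$$
2. *$\mathrm{CN}(\mathcal C)\le c\,(d+\log\log 4n)$ for every $\mathcal C$.*
3. *$\mathrm{CN}(\mathcal C)\le cd$ for every $\mathcal C$ with $n\le2^{2^d}$.*
4. *There is a function $\omega$ with $\omega(d)\to\infty$ such that $\mathrm{CN}(\mathcal C)\le cd$ for every $\mathcal C$ with $n\le d\cdot\omega(d)$.*

*Proof.* Statement 1 says that $\mathrm R(\mathcal C)\le cd$ for every $\mathcal C$. It implies Statement 2 by Theorem 17. Clearly 2 implies 3, and 3 implies 4 with $\omega(d)=d$.

Assume Statement 4, and let $\mathcal C$ be arbitrary. The class $\mathcal C^k$ has VC-dimension $kd$ and domain size $kn$. For large $k$ we have $kn\le kd\cdot\omega(kd)$. Lemmas 10 and 11 then give
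$$k\,\mathrm R(\mathcal C)=\mathrm R(\mathcal C^k)\le\mathrm{CN}(\mathcal C^k)\le ckd .$$
This is Statement 1. □

We can prove the inequality in Statement 1, even with $c=1$, when no concept is consistent with two samples in the support of $\mu$. These samples may have different domains. The proof adapts the linear algebra proof of the Sauer–Shelah lemma [15, 16].

**Theorem 20.** *Let $\mathcal C$ be a finite class of VC-dimension $d$. Suppose that every concept is consistent with at most $\Delta$ samples in the support of $\mu$. Then*
$$\sum_{|T|\le d}\lambda_\mu(T)\ge1/\Delta .$$
*In particular, $\sum_Tz^{|T|}\lambda_\mu(T)\ge z^d/\Delta$ for all $z\in(0,1)$.*

*Proof.* Let $\chi_S:\mathcal C\to\mathbb R$ be the indicator function of $\mathrm{Cons}(S,\mathcal C)$. We claim that, for $S\in\mathcal S$,
$$\chi_S\in\mathrm{span}\{\chi_T\mid T\subseteq S,\ |T|\le d\}.\tag{7}$$
This is clear if $|S|\le d$. Otherwise, some labeling of the points of $S$ is not realizable. Let $D\subseteq S$ be the set of examples that this labeling contradicts. By inclusion–exclusion,
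$$\sum_{D'\subseteq D}(-1)^{|D'|}\chi_{(S\setminus D)\cup D'}=0.$$
This expresses $\chi_S$ through proper subsamples of $S$, and (7) follows by induction.

Start with the support of $\mu$ and repeat the following step until no sample remains. Choose a remaining sample $S_i$ of largest mass and a concept $C_i$ consistent with it, and remove all samples consistent with $C_i$. Step $i$ removes mass at most $\Delta\,\mu(S_i)$, so $\sum_i\mu(S_i)\ge1/\Delta$. We have $\chi_{S_i}(C_i)=1$ and $\chi_{S_j}(C_i)=0$ for $j>i$. The functions $\chi_{S_i}$ are therefore linearly independent.

By (7), we can write $\chi_{S_i}=\sum_Ta_{i,T}\chi_T$, where $a_{i,T}\ne0$ only if $T\subseteq S_i$ and $|T|\le d$. The matrix $(a_{i,T})$ has full row rank, so it has a nonzero maximal minor. A nonzero term in the expansion of this minor gives pairwise distinct sets $T_i\subseteq S_i$ of size at most $d$. Finally, $\lambda_\mu(T_i)\ge\mu(S_i)$ for each $i$. □

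Thus a distribution that violates Statement 1 at the price $z$ must have more than $z^{-(c-1)d}$ samples in its support that are consistent with a single concept.

## 7. Conclusions

For finite classes, weighted counting determines the compression number up to an additive term that is logarithmic in its value and doubly logarithmic in the domain size. Putting a price on each example makes the count multiplicative, and the resulting rate describes large direct sums up to a lower-order term. For domains of at most doubly exponential size, the linear sample compression conjecture becomes the inequality in Theorem 19, which makes no reference to compression maps.

The following questions remain open:

- Does the inequality in Theorem 19 hold for some constant $c$?
- Can the $\log\log$ term in Theorem 17 be removed? The linear conjecture for all domains would then be equivalent to its restriction to domains of barely superlinear size.
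- What is the best constant factor in Theorem 17 for classes of large rate?
- Is $\mathrm{OCN}$ additive? If it is not, can $\lim_{k\to\infty}\mathrm{OCN}(\mathcal C^k)/k$ be described in terms of a single copy of $\mathcal C$?
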